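# SUBGRADIENT FLOWS OF NONCONVEX FUNCTIONS, AND A LIPSCHITZIAN FUNCTION WITH NO CURVE OF STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A proper, lower semicontinuous (l.s.c.) convex function $f$ on a Hilbert space generates a flow: from each point where $f$ is finite there issues a solution of

$$(1.1)\qquad -\dot x(t)\in\partial f(x(t))\quad\text{for almost every } t$$

(cf. Brezis [**5**]). Clarke [**6**] extended $\partial f$ to nonconvex functions. Rockafellar [**15**] defined it directly, for arbitrary functions, by means of subderivatives, and singled out the directionally Lipschitzian functions as a class, including discontinuous ones, for which much of the Lipschitzian theory persists. Our question is how much of the flow persists.

For Lipschitzian $f$ on $\mathbf R^n$, (1.1) is solvable because $\partial f$ is upper semicontinuous with compact convex values [**2**]. But $\partial f(x)$ may be large, and Daniilidis and Drusvyatskiy [**8**] have shown how badly the solutions can behave. Two more selective notions are in use. The first is

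$$(1.2)\qquad -\dot x(t)\in\partial_L f(x(t))\quad\text{for almost every } t,$$

where $\partial_Lf$ is the limiting subdifferential [**13**], [**16**], in which no convex hull is taken. The second goes back to De Giorgi, Marino and Tosques [**9**]. It asks for a *curve of steepest descent*, meaning that

$$(1.3)\qquad (f\circ x)'(t)\le-\tfrac12|\dot x(t)|^2-\tfrac12\operatorname{sl}f(x(t))^2\quad\text{for almost every } t,$$

where $\operatorname{sl}f$ is the local slope.

The existence theorems for these two notions require more structure. Bressan, Cellina and Colombo [**4**] cover (1.2) for concave functions. Rossi and Savaré [**17**] solve it in Hilbert space under compactness together with either a chain rule, or a continuity condition and convexity of the sets $\partial_Lf(x)$; see also [**12**]. Drusvyatskiy, Ioffe and Lewis [**10**] treat semialgebraic functions that are locally Lipschitzian on their domains. For general continuous functions on $\mathbf R^n$, (1.3) is obtained only after the slope has been replaced by its lower semicontinuous hull [**11**], [**1**], [**10**].

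Our main result, Theorem 2, shows that without such structure both notions can be empty. *There is a Lipschitzian function on $\mathbf R^3$ for which neither* (1.2) *nor* (1.3) *has a solution, from any initial point or on any time interval.* It can be taken arbitrarily close to a linear function in the Lipschitz norm, and strictly differentiable outside countably many smooth curves and surfaces. Thus $\partial f$ and $\partial_Lf$ agree off a thin set, yet the first has trajectories from every point and the second has none. We know of no earlier example of this kind. In the plane, by contrast, (1.2) is locally solvable for locally Lipschitzian $f$ from every point where $0\notin\partial f$ (Theorem 3).

Two further theorems show how far (1.1) itself extends beyond the Lipschitzian case. It is solvable in a separable Hilbert space when $f$ is l.s.c., bounded below, has boundedly compact level sets, and satisfies a mild continuity condition (Theorem 1). That result is close to [**17**] in its hypotheses and its use of compactness. We give a short proof which also bounds the error in (1.2) by the excess dissipation. The continuity condition cannot be replaced by the directional Lipschitz property: there is a finite, l.s.c., everywhere directionally Lipschitzian function on $\mathbf R^3$ for which (1.1) has no solution from the origin (Theorem 4).

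The construction for Theorem 2 rests on a concave ridge along which no solution of (1.2) can travel, but which no solution can leave, because it is surrounded at every scale by rotating barriers. Confinement by rapid oscillation is a familiar idea in physics [**14**]. What has to be arranged here is that the transversal gradient never vanishes. Thin screens then steer all solutions onto such ridges, and the screens are inserted densely.

**2. Subgradients and velocities.** Let $E$ be a real Hilbert space, and let $f:E\to\mathbf R\cup\{+\infty\}$ be l.s.c. and finite at $x$. Write $x'\to_fx$ when $x'\to x$ and $f(x')\to f(x)$. Following [**15**], put

$$f^\uparrow(x;v)=\sup_{\delta>0}\ \limsup_{x'\to_fx,\ t\downarrow0}\ \inf_{|v'-v|<\delta}\frac{f(x'+tv')-f(x')}{t},$$

$$\partial f(x)=\{p\mid\langle p,v\rangle\le f^\uparrow(x;v)\text{ for all }v\}.$$

The function is *directionally Lipschitzian* at $x$ if, for some $v$, the same quotient stays bounded above as $x'\to_fx$, $t\downarrow0$, $v'\to v$.

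We write $p\in\hat\partial f(x)$ if $f(x')\ge f(x)+\langle p,x'-x\rangle+o(|x'-x|)$. The set $\partial_Lf(x)$ consists of the weak limits of sequences $p_k\in\hat\partial f(x_k)$ with $x_k\to_fx$. One has

$$(2.1)\qquad \operatorname{cl\,co}\partial_Lf(x)\subset\partial f(x).$$

Indeed, if $\beta>f^\uparrow(x;v)$ and $\delta>0$, the definitions give $\langle p_k,v\rangle\le\beta+\delta|p_k|$ for large $k$, and the $p_k$ are bounded. For Lipschitzian $f$ on $\mathbf R^n$, the multifunction $\partial_Lf$ is bounded with closed graph, and $\partial f=\operatorname{co}\partial_Lf$ [**16**].

The local slope and the local Lipschitz modulus are

$$\operatorname{sl}f(x)=\limsup_{x'\to x}\frac{(f(x)-f(x'))^+}{|x-x'|},\qquad \operatorname{lip}f(x)=\limsup_{x',x''\to x}\frac{|f(x')-f(x'')|}{|x'-x''|}.$$

Strict differentiability at $x$ with gradient $p$ means that $\operatorname{lip}(f-\langle p,\cdot\rangle)(x)=0$.

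Throughout, *smooth* means $C^\infty$, and a *curve* is a locally absolutely continuous mapping on a nondegenerate interval. We shall often use the fact that an absolutely continuous function has derivative zero almost everywhere (a.e.) on each of its level sets.

To treat (1.2) and (1.3) together, we define for Lipschitzian $f$

$$V_f(x)=-\partial_Lf(x)\ \cup\ \{v\mid |v|=\operatorname{sl}f(x),\ f'(x;v)=-|v|^2\},$$

where $f'(x;v)$ is the one-sided directional derivative.

PROPOSITION 1. *Let $f$ and $h$ be Lipschitzian on an open subset of $\mathbf R^n$.*

(a) *Every curve satisfying* (1.2) *or* (1.3) *has $\dot x\in V_f(x)$ a.e.*

(b) *If $\operatorname{lip}h(x)=0$, then $V_{f+h}(x)=V_f(x)$. In particular $V_f(x)=\{-\nabla f(x)\}$ wherever $f$ is strictly differentiable.*

(c) *If the limiting subgradients of $f$ are bounded away from $0$, every nonconstant curve with $-\dot x\in\mathbf R_+\partial_Lf(x)$ a.e. can be reparametrized to satisfy* (1.2).

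*Proof.* Almost everywhere, $(f\circ x)'=f'(x;\dot x)\ge-|\dot x|\operatorname{sl}f(x)$. With (1.3) this forces $|\dot x|=\operatorname{sl}f(x)$ and $f'(x;\dot x)=-|\dot x|^2$, which proves (a).

In (b), adding $h$ changes neither the slope nor the directional derivatives at $x$. It leaves $\partial_Lf(x)$ unchanged by the sum rule for a strictly differentiable summand [**13**, Proposition 1.107].

For (c), pass to the arclength $l$, which preserves the hypothesis. Let $\lambda(l)$ be the largest number with $-\lambda x'(l)\in\partial_Lf(x(l))$. It is measurable because $\partial_Lf$ has closed graph, and it lies between two positive constants. Take $t=\int dl/\lambda$.

We shall say that $f$ *avoids* a set $S$ if, for every curve $x$, the times at which $x(t)\in S$ and $\dot x(t)\in V_f(x(t))$ form a null set. This property is preserved under countable unions.

**3. Existence under a continuity condition.** The condition in question, familiar from [**1**], [**10**], [**17**], is

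$$(3.1)\qquad x_k\to x,\quad p_k\in\hat\partial f(x_k),\quad \sup_k f(x_k)<\infty,\quad\sup_k|p_k|<\infty\quad\Longrightarrow\quad f(x_k)\to f(x).$$

It holds for l.s.c. functions that are convex, or continuous relative to their effective domain.

THEOREM 1. *Let $E$ be a separable Hilbert space. Let $f$ be l.s.c., bounded below and satisfy* (3.1)*, and suppose that bounded subsets of the sets $\{f\le c\}$ are relatively compact. If $f(x_0)<\infty$, there exist a curve $x:[0,\infty)\to E$ with $x(0)=x_0$ and a nonincreasing function $\alpha$ with $\alpha(0)=f(x_0)$, such that $\alpha=f\circ x$ a.e.,* (1.1) *holds, and*

$$(3.2)\qquad |\dot x|^2+\operatorname{dist}(-\dot x,\partial_Lf(x))^2\le-\dot\alpha\quad\text{a.e.}$$

*Proof.* We use a minimizing scheme whose penalty is almost linear. Given $\epsilon\in(0,1)$, choose $K>0$ with $K\epsilon^{2(1+\epsilon)}\ge f(x_0)-\inf f$. Put $u_0=x_0$, and let $u_{i+1}$ minimize $f+K|\cdot-u_i|^{1+\epsilon}$. Then $d_i=|u_{i+1}-u_i|\le\epsilon^2$ and

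$$p_i=-K(1+\epsilon)d_i^{\epsilon-1}(u_{i+1}-u_i)\in\hat\partial f(u_{i+1}),\qquad d_i|p_i|\le(1+\epsilon)[f(u_i)-f(u_{i+1})],$$

with $p_i=0$ if $d_i=0$.

As long as $|p_i|>\epsilon$, let $x_\epsilon$ move from $u_i$ to $u_{i+1}$ with velocity $-p_i$. The durations $d_i/|p_i|$ are at most $\epsilon$, and they have a positive lower bound independent of $i$. On the corresponding interval $(t_i,t_{i+1}]$ put $u_\epsilon=u_{i+1}$ and $p_\epsilon=p_i$. At the first $i$ with $|p_i|\le\epsilon$, if there is one, keep $x_\epsilon=u_i$, $u_\epsilon=u_{i+1}$, $p_\epsilon=p_i$ for all later times.

Let $\alpha_\epsilon=f\circ u_\epsilon$ for $t>0$, and $\alpha_\epsilon=f(x_0)$ for $t\le0$. Then $|x_\epsilon-u_\epsilon|\le\epsilon^2$, $|\dot x_\epsilon+p_\epsilon|\le\epsilon$, and

$$(3.3)\qquad \int_s^t|\dot x_\epsilon|^2\le(1+\epsilon)[\alpha_\epsilon(s-\epsilon)-\alpha_\epsilon(t)]\qquad(0\le s<t).$$

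By the theorems of Ascoli and Helly, there is a sequence $\epsilon\downarrow0$ along which $x_\epsilon$ converges locally uniformly to a curve $x$, and $\alpha_\epsilon$ converges pointwise to a nonincreasing function $\alpha$.

For $z\in E$ put $m_z(t)=\liminf|p_\epsilon(t)-z|$. Expand $|\dot x_\epsilon+z|^2$ and apply (3.3) and Fatou's lemma. If $\alpha$ is continuous at $s$, this gives

$$\int_s^tm_z^2\le\alpha(s)-\alpha(t)+2\langle z,x(t)-x(s)\rangle+|z|^2(t-s).$$

Differentiate for $z$ in a countable dense set, and use $m_z\le m_{z'}+|z-z'|$. For almost every $t$ we obtain

$$m_z(t)^2\le-\dot\alpha(t)+2\langle z,\dot x(t)\rangle+|z|^2\quad\text{for all }z\in E.$$

Fix such a $t$. For each $z$, a subsequence of $p_\epsilon(t)$ converges weakly to some $p$ with $|p-z|\le m_z(t)$. By (3.1), $\alpha(t)=f(x(t))$ and $p\in\partial_Lf(x(t))$.

The choice $z=-\dot x(t)$ gives (3.2). The choice $z=\lambda v$ with $\lambda>0$ gives an element $p\in\partial_Lf(x(t))$ such that

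$$\langle-\dot x(t),v\rangle\le\langle p,v\rangle+|\dot\alpha(t)|/(2\lambda).$$

Since $v$ and $\lambda$ are arbitrary, $-\dot x(t)\in\operatorname{cl\,co}\partial_Lf(x(t))$. Now (1.1) follows from (2.1).

COROLLARY. *For every continuous $f:\mathbf R^n\to\mathbf R$,* (1.1) *has a local solution from every point.*

*Proof.* Apply the theorem to $\max\{f,f(x_0)-1\}$.

If a chain rule gives $-\dot\alpha=|\dot x|^2$, then (3.2) yields (1.2). The next two sections show that no such conclusion is possible in general.

**4. Ridges and screens.** We first work with time-dependent gradient equations in the plane. Subscripts denote partial derivatives and gradients.

PROPOSITION 2. *There exist constants $c,\eta\in(0,1)$ and a Lipschitzian function $W(\tau,y)$ on $\mathbf R\times\mathbf R^2$ with the following properties.*

(a) *$W$ is smooth for $y\ne0$, and it vanishes for $y=0$ and for $|y|\ge1/4$.*

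(b) *$W\le-c|y|$ and $|W_y|\ge c$ for $0<|y|\le1/8$.*

(c) *Let $y$ be continuous on $[0,\tau_1)$ and locally absolutely continuous on $(0,\tau_1)$, with $y(0)=0$. If $|y'+W_y(\tau,y)|\le\eta$ at almost all times when $0<|y|<1/4$, then $y\equiv0$.*

*Proof.* Write $z\in\mathbf R^2\setminus\{0\}$ as $e^l(\cos\theta,\sin\theta)$ and put $u=l-\cos\theta$. The set $\{u=0\}$ is a closed curve surrounding the origin.

Choose a smooth $2\pi$-periodic function $k$ with $k'\ne0$ on $[\pi,2\pi]$. Choose a smooth periodic $\beta\ge0$ that is positive on $[\pi,2\pi]$ and has support in $\{k'\ne0\}$. For large $N$ there is a smooth $\xi$, supported in $(-N,N)$ and equal to $1$ on $[-3,3]$, such that $|\xi'(l)(k(\theta)-\cos\theta)|<1$ everywhere. The function

$$P_0=-\exp\big(l+\xi(l)(k(\theta)-\cos\theta)\big)$$

then has negative radial derivative. It equals $-|z|$ near $l=\pm N$, and it equals $-e^{u+k(\theta)}$ where $|u|\le1$.

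Take a smooth $\zeta$ supported in $(-1,1)$ with $\zeta(0)=0$ and $\zeta'(0)=1$. For constants $K>0$ and $\delta\in(0,1)$ set

$$P=P_0+K\delta\,\beta(\theta)\zeta(u/\delta).$$

Let $J$ be the rotation through $\pi/2$. On $\{u=0\}$ we have, whatever the value of $\delta$,

$$(4.1)\qquad \langle\nabla P+\omega Jz,\nabla u\rangle=\langle\nabla P_0,\nabla u\rangle+\omega\sin\theta+K\beta|\nabla u|^2.$$

Since $\sin\theta>0$ on the compact set $\{\beta=0\}$, we can fix $\omega$ so that (4.1) is positive there. We can then fix $K$ so that it is positive on the whole curve.

On the support of $P-P_0$, in the coordinates $(u,\theta)$, one has $P_\theta=-k'e^{u+k}+O(\delta)$. Hence for small $\delta$ the function $P$ is negative and has no critical point. Fix such a $\delta$, and choose $\eta$ so that

$$(4.2)\qquad \langle\nabla P+\omega Jz,\nabla u\rangle>\eta|\nabla u|\quad\text{in a neighborhood of }\{u=0\}.$$

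Put $\Lambda=e^{2N}$, and take $j_0$ with $e^N\Lambda^{-j_0}<1/8$. For $j\ge j_0$ define

$$W(\tau,y)=\Lambda^{-j}P\big(\Lambda^j\exp(-\omega\Lambda^j\tau J)\,y\big)\quad\text{when }e^{-N}\le\Lambda^j|y|\le e^N.$$

These annuli fill a punctured disc, and $W=-|y|$ near their boundary circles. Put $W(\tau,0)=0$. Outside the disc, let $W$ be a smooth function of $|y|$ alone, equal to $-|y|$ up to $1/8$ and to $0$ from $1/4$ on. The first derivatives of $W$ are bounded independently of $j$, so $W$ is Lipschitzian. Properties (a) and (b) follow by scaling.

For (c), fix $j\ge j_0$ and put $z(\tau)=\Lambda^j\exp(-\omega\Lambda^j\tau J)y(\tau)$. At almost all times when $z$ is near $\{u=0\}$,

$$|\Lambda^{-j}z'+\nabla P(z)+\omega Jz|\le\eta,$$

so $u(z(\tau))$ is decreasing there, by (4.2). Since $z(0)=0$ lies inside the curve $\{u=0\}$, it follows that $z$ never reaches that curve. Thus $|y|\le e\Lambda^{-j}$ for every $j\ge j_0$, and $y\equiv0$.

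The next step is to force all solutions onto ridges of this type. Put

$$a(\sigma)=\sigma^2(2-|\sigma|)^2\quad(|\sigma|\le2),\qquad w=(1,1).$$

PROPOSITION 3. *There are constants $L,\eta>0$ with the following property. For each $R>0$ there exist a function $G(\sigma,Y)$ on $\mathbf R\times\mathbf R^2$, vanishing outside the cylinder $Z=[-2,2]\times\{|Y|\le R+3\}$, and a compact set $\Sigma\subset Z$ off which $G$ is smooth, such that:*

(a) *$|G|\le L$ and $\operatorname{lip}G\le L$ everywhere, and $|G_Y|\le La(\sigma)$ at the points of $Z\setminus\Sigma$ with $|Y|\le R$.*

(b) *$\Sigma$ is the disjoint union of a compact set $\Sigma^0$, on which $\operatorname{lip}G=0$, and finitely many sets called creases. For a certain smooth function $\chi$,*

$$\Sigma^0=\{(\sigma,Y)\in Z\mid\sigma\in\{-2,0,2\}\ \text{ or }\ \chi(Y)=(\sigma+1)^2\}.$$

(c) *Each crease is relatively open in a set $\mathbf R\times(Y_0+X)$, where $X$ is a subspace of dimension $0$ or $1$, and $G$ vanishes on it. At each of its points $(\sigma,Y)$, all limits of $G_Y$ are nonzero and orthogonal to $X$. Moreover there is $c>0$ such that*

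$$(4.3)\qquad G(\sigma',Y\pm hw)\le-ch\quad\text{for }\sigma'\text{ near }\sigma\text{ and small }h>0.$$

(d) *No curve $Y:[-2,2]\to\{|Y|\le R\}$ satisfies*

$$(4.4)\qquad (\sigma,Y(\sigma))\notin\Sigma\quad\text{and}\quad|Y'+G_Y(\sigma,Y)|\le\eta a(\sigma)\quad\text{a.e.}$$

*Proof.* Let $\mathcal G$ be the grid of lines on which $Y_1$ or $Y_2$ belongs to $\frac12+\mathbf Z$. Off $\mathcal G$ put

$$q_i=\tan\pi Y_i,\qquad d=(1+|q|^2)^{-1/2},\qquad r=(1-d)^{1/2},$$

and extend by $d=0$, $r=1$ on $\mathcal G$. Then $r$ is continuous and vanishes exactly on $\mathbf Z^2$. Also $r^2$ is smooth off $\mathcal G$, and $d\ge\operatorname{dist}(\cdot,\mathcal G)$.

The formula $d_{Y_i}=-\pi q_i(1+q_i^2)d^3$ shows that $|\nabla d|$ is comparable to $|q|d=(1-d^2)^{1/2}$, hence to $r$. So there are positive constants $c_1,c_2$ with

$$(4.5)\qquad c_1\le|\nabla r|\le c_2\quad\text{where }0<r<1.$$

The same formula shows that, at points of $\mathcal G$ other than vertices, the limits of $\nabla r$ are normal to $\mathcal G$.

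Take $W$ and $\eta$ from Proposition 2, and fix $M$ with $Mc_1^2/\sqrt2\ge1+c_2$. Let $\chi:\mathbf R^2\to[0,1]$ be smooth, equal to $1$ for $|Y|\le R+1$ and supported in $\{|Y|<R+3\}$, with $|\nabla\chi|\le1$. Put

$$A(\sigma,Y)=\big([\chi(Y)-(\sigma+1)^2]^+\big)^2,\qquad b(\sigma)=\Big|\int_0^\sigma a\Big|.$$

Define $G=0$ for $|\sigma|\ge2$, and

$$G=\begin{cases}MA\big(\sqrt{r^2+b^2}-\sqrt{1+b^2}\big)&\text{if }-2\le\sigma\le0,\\[1mm] a(\sigma)\displaystyle\sum_{j\in\mathbf Z^2,\ |j|\le R}W(b(\sigma),Y-j)&\text{if }0\le\sigma\le2.\end{cases}$$

In each line a $C^1$ amplitude, $A$ or $a$, multiplies a bounded Lipschitzian function, with bounds independent of $R$. The amplitudes vanish together with their derivatives on $\Sigma^0$. Also $A=a$ when $\chi=1$ and $-2\le\sigma\le0$.

As creases we take the segments $(0,2)\times\{j\}$, for $j$ as in the sum, and the parts of $\{A>0\}$ lying over the open edges and the vertices of $\mathcal G$. Then (a) and (b) hold.

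For the segments, (c) follows from Proposition 2(b). For the other creases, note that the factor multiplying $MA$ vanishes on $\mathcal G$ and is at most $-d/3$, because $b\le16/15$. This gives (4.3). It also shows that the limits of $G_Y$ are positive multiples of limits of $\nabla r$, and the rest of (c) follows.

Suppose now that $Y$ satisfies (4.4). At almost every $\sigma\in(-2,0)$ where $r(Y(\sigma))>b(\sigma)$, we have by (4.5)

$$\frac d{d\sigma}r(Y)\le-Ma\frac r{\sqrt{r^2+b^2}}|\nabla r|^2+\eta a|\nabla r|\le-a=b'.$$

Since $r\le1<16/15=b(-2)$, it follows that $r(Y)\le b$ throughout $[-2,0]$. Hence $Y(0)$ is a lattice point $j$ with $|j|\le R$.

On $[0,2)$, use $\tau=b(\sigma)$ as the time and apply Proposition 2(c) to $Y-j$. It gives $Y\equiv j$. The curve therefore stays in $\Sigma$ for $0<\sigma<2$, contrary to (4.4).

**5. A function with no curve of steepest descent.** We come to the main result.

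THEOREM 2. *For every $\epsilon>0$ there is a function $h$ on $\mathbf R^3$, with $|h|\le\epsilon$ and Lipschitz constant at most $\epsilon$, such that for*

$$f(x)=-x_1+h(x)$$

*no curve satisfies* (1.2) *and no curve satisfies* (1.3)*. This function is strictly differentiable outside a countable union of smooth submanifolds of dimensions $1$ and $2$.*

We draw two consequences first, taking $\epsilon\le1/20$.

COROLLARY 1. *On every Hilbert space of dimension at least $3$ there is a Lipschitzian function for which no curve satisfies* (1.2) *or* (1.3).

*Proof.* Compose $f$ with the orthogonal projection onto a three-dimensional subspace. This preserves slopes and limiting subgradients, so a solution would project to a solution for $f$.

Moreau's sweeping process is solvable for arbitrary closed sets in $\mathbf R^n$ moving in a Lipschitzian way, provided Clarke's normal cone is used [**3**], [**7**]. That proviso is needed even for epi-Lipschitzian sets. Let $N^L_C$ denote the limiting subdifferential of the indicator of $C$.

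COROLLARY 2. *The sets $C(t)=\{f\le-t\}\subset\mathbf R^3$ are epigraphs of Lipschitzian functions, and are Lipschitzian in $t$ for the Hausdorff distance. Every curve with $x(t)\in C(t)$ and $-\dot x\in N^L_{C(t)}(x)$ a.e. is constant. In particular, none starts at time $0$ from the boundary of $C(0)$.*

*Proof.* The first assertion holds because $f$ is Lipschitzian and decreases in $x_1$ at rate at least $19/20$. Since $0\notin\partial_Lf$, one has $N^L_{C(t)}(x)\subset\mathbf R_+\partial_Lf(x)$ [**16**, Proposition 10.3]. Apply Proposition 1(c) and the theorem.

The theorem will be obtained by iterating the next proposition. By a *gauge* for an open set $U$ we mean a continuous function $\gamma:\mathbf R^3\to[0,1/20]$ that is positive exactly on $U$.

PROPOSITION 4. *Let $g$ be smooth on an open set $U\subset\mathbf R^3$, with $19/20\le|\nabla g|\le21/20$. Let $\gamma$ be a gauge for $U$, and let $T>0$. Then there exist a function $\varphi$ on $\mathbf R^3$, an open set $U'\subset U$ on which $\varphi$ is smooth, and a gauge $\gamma'\le\gamma/2$ for $U'$, such that:*

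(a) *$|\varphi|\le\gamma/2$ and $\operatorname{lip}\varphi\le\gamma/2$ everywhere.*

(b) *$g+\varphi$ avoids $U\setminus U'$. Apart from countably many smooth curves and surfaces, $\operatorname{lip}\varphi=0$ on that set.*

(c) *No curve $x:[0,T]\to\mathbf R^3$ with $x(0)\in U$ satisfies*

$$(5.1)\qquad x(t)\in U'\quad\text{and}\quad|\dot x+\nabla(g+\varphi)(x)|\le\gamma'(x)\quad\text{a.e.}$$

*Proof. Coordinates.* Near any $z\in U$ there are smooth coordinates $(s,y)\in\mathbf R\times\mathbf R^2$, centered at $z$, in which $s=g(z)-g$ and $y$ is constant along the gradient lines of $g$. The Gram matrix of $\nabla s,\nabla y_1,\nabla y_2$ then has the block form $|\nabla g|^2\operatorname{diag}(1,\Gamma)$, with $\Gamma$ positive definite. After a linear change of $y$ we have $\Gamma(z)=I$. Wherever a function $\varphi$ is smooth, the velocity $-\nabla(g+\varphi)$ has components

$$(5.2)\qquad \dot s=|\nabla g|^2(1-\varphi_s),\qquad\dot y=-|\nabla g|^2\Gamma\varphi_y.$$

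Let $\kappa\in(0,1)$ be a small constant, to be fixed below in terms of the constants $L,\eta$ of Proposition 3. Choose $\delta\le T/6$ so small that the box $Q=\{|s|<3\delta,\ |y|<4\delta\}$ is relatively compact in the chart, and $\|\Gamma-I\|\le\kappa$ on $Q$. The boxes can be taken arbitrarily small. Hence there is a family of them $Q_i$, locally finite in $U$, whose cores $\{|s|<\delta_i,\ |y|<\delta_i\}$ cover $U$.

*Placing the screens.* Choose $s_i\in(\delta_i,2\delta_i)$ so that the discs $\{s=s_i,\ |y|\le2\delta_i\}$ lie in distinct level sets of $g$. These discs are compact, disjoint and locally finite in $U$, so they have pairwise disjoint neighborhoods.

In $Q_i$, for parameters $\mu_i,\rho_i\in(0,\kappa]$, put

$$\sigma=\mu_i(s-s_i)/\rho_i,\qquad Y=y/\rho_i,\qquad\varphi_i=\mu_i\rho_i\,G(\sigma,Y),$$

where $G$ comes from Proposition 3 with $R=2\delta_i/\rho_i$. Let $Z_i$ and $\Sigma_i$ correspond to $Z$ and $\Sigma$.

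Both $|\varphi_i|$ and $\operatorname{lip}\varphi_i$ are at most a fixed multiple of $\mu_i$. Choose $\mu_i$ so that they are at most $\frac12\inf_{Q_i}\gamma$. Then choose $\rho_i$ so small that $Z_i$ lies in $Q_i\cap\{\delta_i<s<2\delta_i\}$ and in the neighborhood assigned to the $i$th disc. Extend $\varphi_i$ by zero and set

$$\varphi=\sum\varphi_i,\qquad U'=U\setminus\bigcup\Sigma_i.$$

The sets $Z_i$ are disjoint. So on any ball $B$ the partial sums, and hence $\varphi$, have Lipschitz constant at most $\frac12\sup_B\gamma$. This gives (a), since $\gamma$ is continuous.

The zeros of $a(\sigma)$ in $Z_i$ belong to $\Sigma_i$. By a partition of unity we can therefore find a gauge $\gamma'\le\gamma/2$ for $U'$ such that

$$(5.3)\qquad \gamma'\le\mu_i^2a(\sigma)\quad\text{on }Z_i,\text{ for every }i.$$

*Proof of* (b). Put $F=g+\varphi$. On the part of $\Sigma_i$ corresponding to $\Sigma^0$ we have $\operatorname{lip}\varphi=0$, and so $V_F=\{-\nabla g\}$. This velocity has $\dot\sigma>0$ and $\dot Y=0$. A curve can have it only at a null set of times on any slice $\sigma=\text{const}$. At almost all times when $\chi(Y)=(\sigma+1)^2$, one has

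$$\langle\nabla\chi,\dot Y\rangle=2(\sigma+1)\dot\sigma,$$

and for the velocity in question this forces $\sigma=-1$, which is again a slice. Thus $F$ avoids this part of $\Sigma_i$.

Now let $x$ lie on a crease $S$. A curve is tangent to $S$ at almost all times when it lies in $S$. It therefore suffices to show that no $v\in V_F(x)$ is tangent to $S$.

By (4.3), $\hat\partial F$ is empty at all points of creases, and near $x$ the function $F$ is smooth off the creases. So every element of $\partial_LF(x)$ is a limit of gradients at smooth points. If $-v$ is such a limit, then by (5.2) the $y$-component of $v$ is $-|\nabla g|^2\Gamma q$, where $q\ne0$ and $q\perp X$. Its inner product with $q$ is negative, so it does not belong to $X$. Hence $v$ is not tangent to $S$.

Suppose instead that $|v|=\operatorname{sl}F(x)$ and $F'(x;v)=-|v|^2$. If $v$ were tangent to $S$, then $F'(x;v)=\langle\nabla g(x),v\rangle$, because $\varphi$ is Lipschitzian and vanishes on $S$. This would give $\operatorname{sl}F(x)\le|\nabla g(x)|$.

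But consider the path $t\mapsto(s+t,\ y+\lambda tw)$ from $x$, with $\lambda>0$. By (4.3), $F$ decreases along it by at least $(1+c\mu_i\lambda)t$ for small $t$. By the form of the Gram matrix, its initial speed is $|\nabla g(x)|^{-1}(1+O(\lambda^2))$. Taking $\lambda$ small, we get $\operatorname{sl}F(x)>|\nabla g(x)|$. This contradiction proves (b).

*Proof of* (c). Suppose that $x$ satisfies (5.1) and starts in the core of $Q_i$. Then $|\dot x+\nabla g|\le1/20$ a.e. While the curve is in $Q_i$, this implies

$$1/2\le\dot s\le2,\qquad|\dot y|\le1/10.$$

The curve therefore reaches $s=2\delta_i$ within time $6\delta_i\le T$, with $|y|<2\delta_i$ throughout. In doing so it crosses $Z_i$, where $\sigma$ is a bi-Lipschitzian function of $t$. We obtain a curve $Y:[-2,2]\to\{|Y|\le R\}$ with $(\sigma,Y(\sigma))\notin\Sigma$ a.e.

Here $\varphi_y=\mu_iG_Y$ and $\varphi_s=\mu_i^2G_\sigma$. So (5.1), (5.2) and (5.3) give

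$$\frac{dY}{d\sigma}=\frac{\dot y}{\mu_i\dot s}=\frac{-\Gamma G_Y+O(\mu_ia(\sigma))}{1+O(\mu_i^2)},$$

with constants depending only on $L$. Since $|G_Y|\le La(\sigma)$, it follows for small $\kappa$ that $|Y'+G_Y|\le C\kappa a(\sigma)$, where $C$ depends only on $L$. Fixing $\kappa$ with $C\kappa\le\eta$, we contradict Proposition 3(d).

*Proof of Theorem 2.* We may suppose $\epsilon\le1/20$. Begin with $f_0(x)=-x_1$, $U_0=\mathbf R^3$ and $\gamma_0\equiv\epsilon$. Given $f_{k-1},U_{k-1},\gamma_{k-1}$, apply Proposition 4 with $T=1/k$. Call the results $\varphi_k,U_k,\gamma_k$, and put $f_k=f_{k-1}+\varphi_k$. The bounds on the gradient persist, because $\operatorname{lip}\varphi_k\le2^{-k}\epsilon$.

The series $h=\sum\varphi_k$ converges uniformly, and $h$ satisfies the stated bounds. On any ball $B$, for $j>k$, the Lipschitz constant of $\varphi_j$ is at most $2^{k-j}\sup_B\gamma_k$. Summing and shrinking $B$, we find for $f=f_0+h$ that

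$$(5.4)\qquad \operatorname{lip}(f-f_k)\le\gamma_k\quad\text{everywhere}.$$

In particular $V_f=V_{f_k}$ outside $U_k$, by Proposition 1(b). Hence $f$ avoids each set $U_{k-1}\setminus U_k$, and so it avoids the complement of $U_\infty=\bigcap U_k$.

At a point of $U_\infty$ the gradients $\nabla f_k$ converge. By (5.4), $f$ is strictly differentiable there, with $|\nabla f-\nabla f_k|\le\gamma_k$. Together with Proposition 4(b) and (5.4), this also proves the last assertion of the theorem.

Suppose that a curve satisfies (1.2) or (1.3). Then $\dot x\in V_f(x)$ a.e. Consequently $x(t)\in U_\infty$ and $\dot x=-\nabla f(x)$ for almost every $t$. Choose an interior time $t_0$ with $x(t_0)\in U_\infty$, and choose $k$ so that the curve is defined on $[t_0,t_0+1/k]$. On that interval it starts in $U_{k-1}$ and satisfies

$$x(t)\in U_k\quad\text{and}\quad|\dot x+\nabla f_k(x)|\le\gamma_k(x)\quad\text{a.e.}$$

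This contradicts Proposition 4(c) and completes the proof.

**6. The plane.** The barriers of § 4 need two transversal dimensions in which to rotate. The following result shows that Theorem 2 has no counterpart in $\mathbf R^2$ for $\epsilon<1$.

THEOREM 3. *If $f$ is Lipschitzian around $x_0\in\mathbf R^2$ and $0\notin\partial f(x_0)$, then* (1.2) *has a local solution starting at $x_0$.*

*Proof.* Let $L$ be a Lipschitz constant. Choose orthonormal coordinates $(s,y)$ centered at $x_0$, such that the first components $p_1$ of all subgradients at nearby points are negative and bounded away from $0$. Put

$$\Phi_L(x)=\{p_2/p_1\mid p\in\partial_Lf(x)\},\qquad\Phi(x)=\{p_2/p_1\mid p\in\partial f(x)\}.$$

The multifunction $\Phi$ is bounded and upper semicontinuous, and its values are compact intervals. On a short interval $[0,\delta]$, the solutions of $y'\in\Phi(s,y)$, $y(0)=0$, therefore form a nonempty compact set, and partial solutions can be continued to $\delta$ [**2**]. The maximum of two solutions is a solution, so there is a greatest one, $\bar y$. By Proposition 1(c) it is enough to prove that $\bar y'\in\Phi_L(s,\bar y)$ a.e.

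If this fails, Lusin's theorem gives a compact set $B\subset(0,\delta)$ of positive measure on which $\bar y'$ exists, is continuous, and belongs to $\Phi\setminus\Phi_L$. Let $s_0\in B$ be a density point, and put $z=(s_0,\bar y(s_0))$. Let $v$ and $\nu$ be the unit tangent and upward unit normal to the graph of $\bar y$ at $z$. We write $(a,b)$ for the point $z+av+b\nu$.

No limiting subgradient at $z$ is parallel to $v$. Hence, on a square $|a|,|b|\le\rho$, all limiting subgradients satisfy $|\langle p,\nu\rangle|\ge c$ for some $c>0$. By the chain rule [**16**, Theorem 10.6], every Fréchet subgradient of $f(a,\cdot)$ has the form $\langle p,\nu\rangle$ with $p\in\partial_Lf$. So $f(a,\cdot)$ has no local minimum in $(-\rho,\rho)$, and its derivative has absolute value at least $c$ a.e.

It follows that $f(a,\cdot)$ increases at rate at least $c$ up to some point $m(a)\in[-\rho,\rho]$, and then decreases at rate at least $c$. The function $m$ is Lipschitzian, since

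$$c|m(a)-m(a')|\le f(a,m(a))-f(a,m(a'))\le2L|a-a'|.$$

Inside the square, all $p\in\partial f$ thus satisfy $\langle p,\nu\rangle\le-c$ above the graph of $m$, and $\langle p,\nu\rangle\ge c$ below it.

For $s\in B$ near $s_0$, the set $\partial f(s,\bar y(s))$ contains a vector nearly parallel to $v$. The point $(s,\bar y(s))$ must then lie on the graph of $m$. Since $s_0$ is a density point and $m$ is Lipschitzian, we conclude that $m(0)=0$ and $m'(0)=0$.

A solution of (1.1) from $(0,\beta)$, with $\beta>0$ small, has $|a(t)|\le Lt$. It also has $b(t)\ge\beta+ct$ as long as it is above the graph of $m$. It therefore stays above that graph for a time independent of $\beta$. Letting $\beta\downarrow0$, we obtain a solution of (1.1) from $z$ with $b(t)\ge ct$.

For small $t>0$ this solution lies strictly above the graph of $\bar y$. Joining it to $\bar y|_{[0,s_0]}$ contradicts the maximality of $\bar y$.

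*Remark.* We do not know whether the conclusion holds at points of the plane where $0\in\partial f(x_0)\setminus\partial_Lf(x_0)$.

**7. Directionally Lipschitzian functions.** We return to (1.1). At a jump, $\partial f$ takes account only of the lower side. Solutions on the upper side can therefore converge to a curve that is not a solution, and this can destroy existence.

THEOREM 4. *There is an l.s.c. function $f:\mathbf R^3\to\mathbf R$, directionally Lipschitzian at every point and continuous at the origin, such that no curve starting at the origin satisfies* (1.1).

*Proof.* We use orthonormal coordinates $(s,y)\in\mathbf R\times\mathbf R^2$ and put $e_2=(0,1)$. Choose the following smooth data.

- A function $\chi:\mathbf R^2\to[0,1]$, equal to $1$ for $|Y|\le2$ and supported in $\{|Y|<3\}$.
- Functions $a_1,a_2\ge0$, positive exactly on $(0,2)$ and $(1,3)$ respectively, with $\int_0^1a_1=\int_1^2a_1=1/2$.
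- A path $c:[0,3]\to\mathbf R^2$ with $c(\sigma)=-e_2\int_0^\sigma a_1$ for $\sigma\le2$. During $[2,3]$ it runs along the unit circle from $-e_2$ to $e_2$, and it is at rest near both ends of that interval.

Put

$$A(\sigma,Y)=[a_1(\sigma)\chi(Y)+a_2(\sigma)\chi(10Y)]\,(1+|Y_2|),$$

$$H(\sigma,Y)=-\chi\big(10(Y-c(\sigma))\big)\langle c'(\sigma),Y\rangle\quad\text{for }2<\sigma<3,$$

with $H=0$ for other $\sigma$. Let $G=H-A$ where $Y_2\le0$, and $G=H$ where $Y_2>0$.

For a small $\mu>0$ set $\rho_k=60^{-k}$ and $s_k=3\mu^{-1}\sum_{j\ge k}\rho_j$, and define

$$f(s,y)=-s+\sum_{k\ge1}\mu\rho_k\,G\big(\mu(s-s_{k+1})/\rho_k,\ y/\rho_k\big).$$

The $k$th term vanishes unless $s_{k+1}<s<s_k$ and $|y|<3\rho_k$. Hence

$$f=-s+\varphi-\psi\,1_{\{y_2\le0\}},$$

where $\psi\ge0$, and $\varphi,\psi$ vanish at the origin and have Lipschitz constants $O(\mu)$. So $f$ is l.s.c., and it is continuous at the origin. For small $\mu$ we also have

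$$(7.1)\qquad f(x')\le f(x)-(s'-s)+\tfrac12|x'-x|\quad\text{whenever }y_2'\le y_2.$$

Thus $f$ is everywhere directionally Lipschitzian with respect to $(0,-e_2)$. Applying (7.1) in the two directions of the $s$-axis, we see that every solution of (1.1) has $1/2\le\dot s\le3/2$.

Suppose that a solution starts at the origin, and parametrize it by $s$. Since $\dot y=0$ where $s<s_{k+1}$ and $|y|>3\rho_{k+1}$, we have $|y(s_{k+1})|\le3\rho_{k+1}$. For large $k$, follow the solution through $[s_{k+1},s_k]$ in the variables $(\sigma,Y)$ of the $k$th term. Then $|Y(0)|\le1/20$, and at almost all times when $G$ is smooth near $(\sigma,Y)$,

$$(7.2)\qquad Y'=-G_Y/(1-\mu^2G_\sigma).$$

If $Y_2(0)>0$, then $Y$ is constant, because $G=0$ where $Y_2>0$ and $|Y|<7/10$.

Suppose that $Y_2(0)\le0$. We claim that $G$ is smooth near the curve and $G_Y=-c'$, at almost all times, for as long as $|Y-c|\le1/10$.

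For $0<\sigma<1$, the coordinate $Y_2$ cannot become positive, since $Y'=0$ where it is positive. At a point $x$ with $Y_2=0$ and $|Y|<2$, the function has a jump, so the convergence $x'\to_fx$ takes place within $\{y_2\le0\}$. This gives

$$f^\uparrow(x;(0,-e_2))\le-\mu a_1(\sigma)<0,$$

and hence $\dot y_2<0$. The times when $Y_2=0$ are therefore negligible. At the other times $G_Y=a_1e_2=-c'$.

For $1<\sigma<2$ we have $Y_2\le-2/5$. So $\chi(10Y)$ vanishes nearby, and again $G_Y=a_1e_2=-c'$. For $2<\sigma<3$ we have $|Y|\ge9/10$. So $A$ vanishes nearby, and $G_Y=H_Y=-c'$. This proves the claim.

By (7.2), $|Y-c|\le1/20+O(\mu^2)$ as long as $|Y-c|\le1/10$. For small $\mu$ the latter bound therefore holds on all of $[0,3]$, and $Y_2(3)>0$.

In both cases, then, $y_2(s_k)>0$. This being true for all large $k$, it is the first case that occurs for all large $k$. Hence $y(s_k)=y(s_{k+1})\ne0$ for all large $k$, which is incompatible with $y(s_k)\to0$. The theorem is proved.

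*Remark.* The function $\max\{f,-1\}$ agrees with $f$ near the origin and satisfies every hypothesis of Theorem 1 except (3.1). That hypothesis therefore cannot be dropped.
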